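# The Memory Cost of Confidence-Based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning via confidence-rated prediction replaces the disagreement coefficient $\theta$ in label complexity bounds by a smaller abstention coefficient $\varphi$. We show that when the unlabelled distribution is unknown and the data are read in one pass, this saving may have to be paid for in memory. We construct realizable problems of large VC dimension $d$, with $\varphi\le5$ and $\theta$ arbitrarily large, on which every learner that makes $q$ queries, has memory for $m$ examples and reads $N$ unlabelled examples satisfies $q+m+d=\Omega(\theta d\,N^{-128/d})$. For linear classifiers in dimension $\lceil\log^2(1/\epsilon)\rceil$, we construct distributions on which polylogarithmically many labels suffice for error $\epsilon$, yet on any stream of length $\mathrm{poly}(1/\epsilon)$ the number of labels plus bits of memory must exceed $\epsilon^{-0.99}$. Finally, we give an algorithm for every VC class in the realizable case which, given bounds on $\theta$ and $\varphi$, matches the first tradeoff up to logarithmic factors, including one in the exponent of $N$.

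## 1 Introduction

A disagreement-based active learner asks for a label whenever two surviving classifiers disagree. In the realizable case it needs about $\theta d$ labels, and it may forget every example that it does not query. The confidence-based learner of Zhang [Zha], developed with Chaudhuri [ZC14], asks only where a predictor with a small guaranteed error abstains. It needs about $\varphi d$ labels, where $\varphi\le\theta$. To find that predictor, however, it solves a linear program over a large stored pool.

The report [Zha] draws attention to this difference. It observes that its predictor is transductive, and it closes by asking whether the implicit representations of stream-based learners such as [BHLZ10] can lower the computational cost. We study the memory side of that question: can a learner reach the label complexity $\varphi d$ without keeping a pool?

In general it cannot, and the amount that must be kept is governed by the disagreement coefficient. All of our results concern the realizable case, with an unknown marginal distribution that is read in one pass.

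- **A lower bound (Theorem 1).** There are problems with $\varphi\le5$ and arbitrarily large $\theta$ on which labels and stored examples must add up to $\Omega(\theta d)$, unless the stream is longer than $2^{d/128}$. Memory is counted in bits and divided by the length of an example, so sketches and other encodings are covered. A longer stream helps by a factor of at most $N^{O(1/d)}$.
- **Linear classifiers (Theorem 2).** Fix $\lambda\in(0,1/2]$, let $\epsilon$ be small, and let $\log^2(1/\epsilon)\le d\le\epsilon^{-1/2}$. There are distributions on $\mathbb R^d$ with $\varphi\le4d$ on which labels and bits of memory must add up to $\epsilon^{-(1-\lambda)}$, unless the stream has length $d^{\Omega_\lambda(\log(1/\epsilon))}$.
- **An upper bound (Theorem 3).** For every VC class and every $K\ge1$, a learner that knows bounds on $\theta$ and $\varphi$ can use $\tilde O(\varphi d)$ labels while storing $\tilde O(\theta d/K+\varphi d)$ examples and $O(\varphi)$ classifiers. Its stream has length $K^{\tilde O(d)}\cdot\tilde O(\varphi d/\epsilon)$.

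Section 2 defines the model and Section 3 reviews earlier work. Section 4 contains the results and their proofs.

## 2 The Problem and the Model

### 2.1 Disagreement and Abstention

Let $\mathcal H$ be a class of $\{0,1\}$-valued classifiers of VC dimension $d$. Examples are drawn from a distribution $D$ and labelled by a target $h^*\in\mathcal H$. Write $\mathrm{err}(h)=D(h\ne h^*)$ and $\mathrm B(h^*,r)=\{h\in\mathcal H:\mathrm{err}(h)\le r\}$. For $V\subseteq\mathcal H$, let $\mathrm{DIS}(V)$ be the set of points on which $V$ is not unanimous.

A confidence-rated predictor is a randomized map $P$ from examples to $\{0,1,\perp\}$. As in [Zha], $\Phi(V,\eta)$ is the infimum of $\mathbb P(P(x)=\perp)$ over the predictors that satisfy
$$\mathbb P(P(x)\ne h(x),\ P(x)\ne\perp)\le\eta\qquad\text{for all }h\in V.$$
For a target error $\epsilon$, the disagreement coefficient [Han07] and the abstention coefficient are
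$$\theta=\sup_{r\ge\epsilon}\frac{D(\mathrm{DIS}(\mathrm B(h^*,r)))}{r},\qquad \varphi=\sup_{r\ge\epsilon}\frac{\Phi(\mathrm B(h^*,r),r/256)}{r}.$$
The second is the quantity in Theorem 8 of [Zha] when there is no noise. We always have $\varphi\le\theta\le1/\epsilon$.

Throughout, $\log$ has base 2, $I(\cdot)$ is an indicator, and $\tilde O$ hides factors polylogarithmic in $d$, $1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

### 2.2 Query Model

**One-pass Learners.** A learner with resources $(q,M,N)$ reads independent examples $x_1,\dots,x_N\sim D$ in order. At time $t$ it may adaptively request, by index, the labels of any of $x_1,\dots,x_t$. It makes at most $q$ requests in total on every input.

Its *state* between steps consists of $M$ bits together with its *transcript*, the list of requested indices and their answers. It also has a free random seed, knows the time, and has unlimited computation within a step. Its output is any classifier determined by the seed and the final state.

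This model contains stream-based learners and learners that query from a bounded buffer. We say that a learner *succeeds* on a family of problems if, on each of them, its output has error at most $\epsilon$ with probability at least $1/2$.

## 3 Existing Solutions

### 3.1 Label-Efficient Algorithms

CAL [CAL94] uses $\tilde O(\theta d)$ labels [Han09], and the confidence-based algorithm uses $\tilde O(\varphi d)$ [Zha, ZC14]. Later work obtained minimax bounds in terms of the star number [HY15] and removed the disagreement coefficient from the leading term of the agnostic label complexity [Han25]. Sabato and Hess [SH16] compare pool-based and stream-based algorithms. These label bounds do not restrict memory.

Hopkins, Kane, Lovett and Moshkovitz [HKLM21] study active learning with bounded memory. They give algorithms that use queries richer than labels.

### 3.2 Memory Lower Bounds

Raz [Raz16, Raz17] proved that learning parities needs quadratic memory or exponentially many examples. Garg, Raz and Tal [GRT18] extended the method to many other problems. The growth of the memory requirement with label noise is studied in [GKLR21], and more recently in [LPN26] and [NL26].

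A second line of work concerns a structure planted in a small fraction of a stream [LZ23, GHPS26]. It bounds the product of memory and stream length from below.

### 3.3 Pros and Cons

The first line of lower bounds tolerates very long streams, but it concerns passive learners. The second allows a rare and strong signal, which we need in order to separate $\varphi$ from $\theta$, but its bounds vanish on streams of large polynomial length. Our argument handles a rare signal, a long stream and adaptive label queries together.

With queries removed, the problem behind Theorem 1 is a noisy linear system over a large field, and we make no priority claim for that special case. To our knowledge, the tradeoff with labels and its consequences for $\varphi$ and $\theta$ are new.

Table 1: Resources in the realizable case, with logarithmic factors omitted.

| Result | Labels | Stored examples | Stream length |
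|---|---|---|---|
| CAL | $\theta d$ | only those queried | $d/\epsilon$ |
| [Zha, ZC14] | $\varphi d$ | $d/\epsilon^2$ | $d/\epsilon^2$ |
| Theorem 3 | $\varphi d$ | $\theta d/K+\varphi d$ | $K^{\tilde O(d)}\varphi d/\epsilon$ |
| Theorem 1 (a family with $\varphi\le5$) | $q$ | $m$ | at least $\left(\frac{\theta d}{4200(q+m+d)}\right)^{d/128}$ |

## 4 Confidence-Based Active Learning with Bounded Memory

In our constructions, a good predictor abstains on one set that is slightly overrepresented inside a much larger disagreement region. Finding this set is the whole difficulty. We first study that task in the abstract.

### 4.1 The Hidden Set Problem

Let $U$ be the uniform distribution on a finite set $\Omega$. Let $(A_s)_{s\in S}$ be a finite family of subsets with $U(A_s)=1/p$, where $p\ge2$. Let $U_s$ be uniform on $A_s$, so that its density with respect to $U$ is $f_s(x)=p\,I(x\in A_s)$.

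For a list $Z$ of points, put $f_s(Z)=\prod_{z\in Z}f_s(z)$. We write $U(\chi)$ and $U_s(\chi)$ for expectations of a function $\chi$, and $\mathbb E_s$ for the uniform average over $S$.

**Definition 1.** Let $u\ge2$ be even. The family is *$(u,\kappa)$-generic* if, for independent uniform $s_1,\dots,s_u\in S$, the following holds with probability at least $1-2^{-u\kappa}$: for some $i$, the variable $f_{s_i}(x)$ is independent of $(f_{s_j}(x))_{j\ne i}$ when $x\sim U$.

The next lemma is a higher-moment form of the usual statistical query calculation [BFJ+94].

**Lemma 1.** *Suppose the family is $(u,\kappa)$-generic. For $c:S\to[-1,1]$, let $X_c(Z)=\mathbb E_s[c(s)(f_s(Z)-1)]$. If $Z\sim U^k$, then*
$$(\mathbb E X_c(Z)^u)^{1/u}\le p^k2^{-\kappa}.$$
*In particular, every $\chi:\Omega\to[0,1]$ satisfies*
$$\mathbb E_s|U_s(\chi)-U(\chi)|\le p\,2^{-\kappa}.\tag{1}$$

*Proof.* Expanding the power gives
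$$\mathbb E X_c(Z)^u=\mathbb E_{s_1,\dots,s_u}\Big[\prod_ic(s_i)\cdot\mathbb E_Z\prod_i(f_{s_i}(Z)-1)\Big].$$
On the event in Definition 1, one factor of the inner product has mean zero and is independent of the others, so the inner expectation vanishes. Otherwise its absolute value is at most $p^{ku}$. This proves the first claim.

For (1), take $k=1$ and let $c(s)$ be the sign of $U_s(\chi)-U(\chi)$. The left side of (1) is then $U(\chi X_c)\le U(|X_c|)$. ∎

**Flag Programs.** Draw $s$ uniformly, and draw independent *flags* $J_1,\dots,J_N\sim\mathrm{Bernoulli}(\alpha)$. Given these, the inputs are independent. Under the *planted law*, $x_t\sim U_s$ if $J_t=1$ and $x_t\sim U$ otherwise. Under the *null law* $\mathbb P_0$, every $x_t\sim U$.

A *flag program* is a deterministic one-pass learner whose request for index $i$ returns $J_i$. Its state at time $t$, including the transcript, is denoted by $v_t$.

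**Proposition 1.** *Suppose the family is $(u,\kappa)$-generic and $b\ge\max(\kappa,\log|\Omega|)$. Consider a flag program with resources $(q,M,N)$ and an integer $k\ge1$ such that*
$$k\log p\le\kappa/16,\qquad\log N\le\kappa/24,\qquad k\log N\le u\kappa/2.\tag{2}$$
*Put*
$$Q=2q+\frac{4(M+3kb)}{\kappa},\qquad\Delta=N\Big(\frac{e\alpha Q}{k}\Big)^k+4\cdot2^{-\kappa/4}.$$
*Then the following hold.*

*(a) The planted probability of any set of final states exceeds its null probability by at most $\Delta$.*

*(b) For any functions $\chi_v:\Omega\to[0,1]$ indexed by the final states, the planted law satisfies $\mathbb E|U_s(\chi_{v_N})-U(\chi_{v_N})|\le\Delta$.*

### 4.2 Analysis of Flag Programs

We will replace planted examples by null examples, going backwards in time. An example can be replaced at negligible cost unless the later computation remembers it. A small memory remembers few examples. Under the null law it cannot tell which unqueried examples are flagged, so only about an $\alpha$ fraction of the remembered ones matter.

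Throughout this subsection we assume the hypotheses of Proposition 1 and put
$$\tau=2^{\kappa/2},\qquad\xi=p^{2k}2^{-\kappa/2}.$$
By (2), we have $\kappa\ge16$ and $N^3\xi\le2^{-\kappa/4}$.

Fix the flag sequence $J$. The program then has transition maps $v_t=\sigma_t(v_{t-1},x_t)$. Let $\nu_t$ be the null law of $v_t$ given $J$. All the objects defined below depend on $J$.

**Truncation.** In the spirit of the truncated paths of [Raz17, GRT18], we discard mass on which the state says too much about $s$. A related comparison with a reference law appears in [NL26]. Set $\mu_0(s,v)=\nu_0(v)$ and, with the convention $0^0=1$,
$$\mu'_t(s,v')=\sum_v\mu_{t-1}(s,v)\,\mathbb E_{x\sim U}\big[f_s(x)^{J_t}I(\sigma_t(v,x)=v')\big],$$
$$\mu_t(s,v')=\min\{\mu'_t(s,v'),\ p^k\nu_t(v')\}.$$
By induction, $\mu_t(s,v)$ is at most the planted probability of $v_t=v$ given $s$ and $J$. Write $\bar\mu_t(v)=\mathbb E_s\mu_t(s,v)$. The mass discarded at time $t$ is
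$$L_t=\sum_v\mathbb E_s[\mu'_t(s,v)-\mu_t(s,v)].$$

**Lemma 2.** *For every $[0,1]$-valued function $\zeta$ on states,*
$$\sum_v\bar\mu_t(v)\zeta(v)\le\sum_v\nu_t(v)\zeta(v)+t\xi.$$

*Proof.* The claim holds at $t=0$. For $t\ge1$, let $\zeta'(v)=\mathbb E_{x\sim U}\zeta(\sigma_t(v,x))$. Using $\mu_t\le\mu_t'$, then $\mu_{t-1}\le p^k\nu_{t-1}$ and (1), we get
$$\sum_v\bar\mu_t(v)\zeta(v)\le\sum_v\bar\mu_{t-1}(v)\zeta'(v)+p^{k+1}2^{-\kappa}.$$
The last term is at most $\xi$. Apply the inductive hypothesis to $\zeta'$. ∎

**Remembered Steps.** Fix a horizon $t\le N$. For $j=t,t-1,\dots,0$ we define a record $\omega_j=(v_t,Z_j)$. Here $Z_j$ is a set of at most $k$ pairs $(i,x_i)$ with $j<i\le t$, and $\omega_j$ is a function of $v_j,x_{j+1},\dots,x_t$. Start with $Z_t=\emptyset$.

Suppose $\omega_j$ has been defined. Let $\mathbb P_{j,v}$ and $\mathbb E_{j,v}$ refer to a run that starts in state $v$ at time $j$ and receives uniform inputs. Put
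$$F_j(v,\omega)=\mathbb P_{j,v}(\omega_j=\omega),\qquad\bar F_j(v,\omega)=\mathbb E_{x\sim U}F_j(\sigma_j(v,x),\omega),$$
$$\mathcal R_j(v,\omega)=\{x:F_j(\sigma_j(v,x),\omega)>\tau\bar F_j(v,\omega)\}.$$
Markov's inequality gives $U(\mathcal R_j(v,\omega))\le1/\tau$.

Call step $j$ *remembered* if $x_j\in\mathcal R_j(v_{j-1},\omega_j)$. If step $j$ is remembered, $J_j=1$ and $|Z_j|<k$, set $Z_{j-1}=Z_j\cup\{(j,x_j)\}$. Otherwise set $Z_{j-1}=Z_j$. Finally, let
$$\pi_t(J)=\mathbb P_0(|Z_0|=k\mid J).$$

**Lemma 3.** $\mathbb E_J\,\pi_t(J)\le2^{-\kappa}+(e\alpha Q/k)^k$.

*Proof.* We first show that few steps are remembered. Fix $J$. By (2) and $b\ge\kappa\ge16$, the number of possible records $\omega_0$ is at most
$$2^M(2N+1)^q(N2^b+1)^k\le2^{M+q\kappa/4+2kb}.$$
Fix one of them, $\omega$, and let $\omega^{>j}$ be obtained by deleting the pairs with index at most $j$. The set $\mathcal R_j(v_{j-1},\omega^{>j})$ is determined before $x_j$ is drawn. Hence the null probability that $x_j$ lies in this set for at least $m$ values of $j$ is at most
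$$(N/\tau)^m\le2^{-m\kappa/4}.$$
Take $m=\lceil q+4(M+3kb)/\kappa\rceil$. Since $\omega_j=\omega_0^{>j}$, a union bound over $\omega$ shows that $m$ or more steps are remembered with probability at most $2^{-kb}\le2^{-\kappa}$.

Next we check which flags the definition uses. Fix a state $v^*$ at time $t$, and suppose $J$ and $J'$ agree at all indices in the transcript of $v^*$ and at all indices in $(j,t]$. Transcripts only grow. Therefore any run, from any starting state, that ends in $v^*$ under one of these sequences is identical under the other. By backward induction on $j$, it follows that $F_j(\cdot,(v^*,Z))$ and $\bar F_j(\cdot,(v^*,Z))$ are the same for $J$ and $J'$. Indeed, on such runs the same steps after $j$ are remembered, and those steps have the same flags.

Now let $J$ be random, and expose the null experiment in the following order.

1. Expose all the inputs.
2. Run the program to time $t$, exposing flags as they are requested.
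3. For $j=t,\dots,1$, determine whether step $j$ is remembered, and then expose $J_j$ if it is still hidden.

By the previous paragraph, each determination in stage 3 uses only information that is already exposed.

Call the exposure of a new flag *counted* if it occurs in stage 2 or at a remembered step of stage 3. Whether an exposure is counted is known before it is made. Under the null law the flags are independent of the inputs, so each counted flag is $\mathrm{Bernoulli}(\alpha)$ given everything exposed earlier.

If fewer than $m$ steps are remembered, at most $q+m-1\le Q$ flags are counted. If also $|Z_0|=k$, then at least $k$ of them equal 1. This has probability at most $\binom{\lfloor Q\rfloor}{k}\alpha^k\le(e\alpha Q/k)^k$. ∎

**Lemma 4.** *For every $J$ and $t$, we have $L_t\le\pi_t(J)+2N^2\xi$.*

*Proof.* Let $\psi(s,v)=I(\mu_t'(s,v)>p^k\nu_t(v))$. For $0\le j\le t$ define
$$H_j=\sum_v\mathbb E_s\Big[\mu_j(s,v)\,\mathbb E_{j,v}\big[I(|Z_j|<k)\,f_s(Z_j)\,\psi(s,v_t)\big]\Big],$$
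where $f_s(Z_j)$ is the product over the points recorded in $Z_j$. For $j\ge1$, define $H'_j$ in the same way with $\mu'_j$ in place of $\mu_j$. Then $H_j\le H_j'$. At the two ends,
$$H'_t=\sum_v\mathbb E_s[\mu'_t(s,v)\psi(s,v)],\qquad H_0\le p^k\sum_v\nu_t(v)\,\mathbb E_s\psi(s,v).$$
By the choice of $\psi$, this gives $L_t\le H'_t-H_0$.

We compare $H_j'$ with $H_{j-1}$. By the definition of $\mu'_j$,
$$H'_j=\sum_v\mathbb E_s\Big[\mu_{j-1}(s,v)\,\mathbb E_{j-1,v}\big[f_s(x_j)^{J_j}I(|Z_j|<k)f_s(Z_j)\psi(s,v_t)\big]\Big].$$
If $J_j=0$, then $Z_{j-1}=Z_j$ and $H'_j=H_{j-1}$. Suppose $J_j=1$. Let $\iota$ indicate that step $j$ is remembered, and split
$$f_s(x_j)=f_s(x_j)^\iota+(1-\iota)(f_s(x_j)-1).\tag{3}$$

*The second term of (3).* For a state $v$ and a record $\omega=(v^*,Z)$ with $|Z|<k$, let
$$\chi_{v,\omega}(x)=I(x\notin\mathcal R_j(v,\omega))\,F_j(\sigma_j(v,x),\omega).$$
This function does not depend on $s$, and it takes values in $[0,\tau\bar F_j(v,\omega)]$. The contribution of the second term is
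$$\sum_{v,\omega}\mathbb E_s\Big[\mu_{j-1}(s,v)f_s(Z)\psi(s,v^*)\big(U_s(\chi_{v,\omega})-U(\chi_{v,\omega})\big)\Big].$$
By (1), it is at most
$$\sum_{v,\omega}p^k\nu_{j-1}(v)\cdot p^{k-1}\cdot\tau\bar F_j(v,\omega)\cdot p\,2^{-\kappa}\le\xi.$$

*The first term of (3).* When $|Z_j|<k$, we have $f_s(x_j)^\iota f_s(Z_j)=f_s(Z_{j-1})$. Let $\Gamma_j$ be the event that $|Z_j|=k-1$ and $|Z_{j-1}|=k$. The first term contributes at most $H_{j-1}+C_j$, where
$$C_j=\sum_v\mathbb E_{j-1,v}\Big[I(\Gamma_j)\,\mathbb E_s\big[\mu_{j-1}(s,v)f_s(Z_{j-1})\big]\Big].$$
Only states with $\nu_{j-1}(v)>0$ contribute. For these, let $c_v=\mu_{j-1}(\cdot,v)/(p^k\nu_{j-1}(v))$, which takes values in $[0,1]$. The inner average equals
$$\bar\mu_{j-1}(v)+p^k\nu_{j-1}(v)X_{c_v}(Z_{j-1}).$$
On $\Gamma_j$, the points of $Z_{j-1}$ form one of at most $N^k$ subsequences of $k$ independent uniform inputs. We bound the largest $|X_{c_v}|^u$ over these subsequences by the sum. Lemma 1 and (2) then give
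$$\mathbb E_{j-1,v}\big[I(\Gamma_j)|X_{c_v}(Z_{j-1})|\big]\le N^{k/u}p^k2^{-\kappa}\le p^k2^{-\kappa/2}.$$
Applying Lemma 2 with $\zeta(v)=\mathbb P_{j-1,v}(\Gamma_j)$, we conclude that $C_j\le\mathbb P_0(\Gamma_j\mid J)+j\xi$.

For either value of $J_j$, therefore,
$$H'_j\le H_{j-1}+\mathbb P_0(\Gamma_j\mid J)+(j+1)\xi.$$
The events $\Gamma_j$ partition $\{|Z_0|=k\}$, and $\sum_{j\le t}(j+1)\le2N^2$. Chaining these inequalities with $H_j\le H_j'$ proves the lemma. ∎

*Proof of Proposition 1.* Let $L=\sum_{t\le N}L_t$. Given $J$, the planted law of $(s,v_N)$ is the measure $\mu_N(s,v)/|S|$ plus a nonnegative measure of mass $L$.

By Lemma 2, the excess in (a), given $J$, is at most $L+N\xi$. By $\mu_N\le p^k\nu_N$ and (1), the expectation in (b), given $J$, is at most $L+p^{k+1}2^{-\kappa}\le L+\xi$. Lemmas 3 and 4 give
$$\mathbb E_JL+N\xi\le N(e\alpha Q/k)^k+4N^3\xi\le\Delta.\qquad∎$$

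### 4.3 A Tradeoff between Labels, Memory and Unlabelled Examples

**From Learners to Flag Programs.** Both of our constructions mix $(1-\alpha)U+\alpha U_s$ with a *filler* distribution. The filler, its weight and its labels do not depend on $s$.

Fix the learner's seed, the positions at which filler points arrive, and those points. A flag program can then simulate the learner, ignoring its own input at filler positions. Whenever the learner requests a label, the program requests the flag with the same index. At a filler position it gives the learner the known label. At other positions it gives an answer that depends only on the flag, as specified in each proof.

The learner's transcript can be recomputed from the program's transcript, so the resources are unchanged. Our bounds hold for every choice that we fixed, and hence on average.

**Theorem 1.** *Let $d\ge512$, $T\ge3$ and $0<\epsilon\le1/(4T)$. There is a class of VC dimension $d$, on examples of $b=O(d^2\log T)$ bits, and a finite family of realizable problems, each with*
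$$\varphi\le5\qquad\text{and}\qquad T/2\le\theta\le T,$$
*such that every one-pass learner with resources $(q,M,N)$ that succeeds on the family satisfies*
$$q+\frac Mb+d\ \ge\ \frac{Td}{4200\,N^{128/d}}.$$

*Proof.* **The class.** Let $w=\lceil d\log T\rceil$, and let $\mathbb F$ be the field with $p=2^w\ge T^d$ elements. Put $\Omega=\mathbb F^d\times\mathbb F$ and $S=\mathbb F^d$, and let
$$A_s=\{(a,y):y=\langle a,s\rangle\}.$$
The domain is $\Omega$ together with one filler point $o$, so $b=(d+1)w+1$ bits describe an example. The class consists of the indicators $h_s$ of the sets $A_s$.

The points $(e_i,0)$, where $e_1,\dots,e_d$ is the standard basis, are shattered. Conversely, suppose the points $(a_i,y_i)$ are shattered. Choose $s_0$ that labels all of them 1, and $s_i$ that labels all but the $i$th 1. Then $\langle a_j,s_i-s_0\rangle\ne0$ exactly when $j=i$, so the $a_i$ are linearly independent. Hence the VC dimension is $d$.

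For $s\ne s'$, the pair $(y-\langle a,s\rangle,\,y-\langle a,s'\rangle)$ is uniform on $\mathbb F^2$ under $U$. Hence $A_s$ and $A_{s'}$ are independent, and the family is $(2,\kappa)$-generic with $\kappa=dw/2$. Note that $\kappa\le b\le3\kappa$.

**The problems.** Let $\alpha=1/T$. Problem $s$ has target $h_s$ and distribution
$$D_s=(1-4\epsilon T)\,\delta_o+4\epsilon T\big((1-\alpha)U+\alpha U_s\big),$$
where $\delta_o$ is the point mass at $o$. Since $p\ge1024T$,
$$D_s(A_s)=4\epsilon\Big(1+\frac{T-1}p\Big)\le5\epsilon,\qquad D_s(A_{s'})=\frac{4\epsilon T}p\le\frac\epsilon{256}\quad(s'\ne s).$$
The predictor that abstains on $A_s$ and says 0 elsewhere shows that $\Phi(\mathcal H,\epsilon/256)\le5\epsilon$. Therefore $\varphi\le5$.

Every $h_{s'}\ne h_s$ has the same error, namely
$$D_s(A_s)(1-2/p)+4\epsilon T/p\in[4\epsilon,5\epsilon].$$
The region $\mathrm{DIS}(\mathcal H)=\{(a,y):a\ne0\}$ has mass $4\epsilon T(1-p^{-d})$. Therefore $T/2\le\theta\le T$.

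**The lower bound.** Let $k=\lfloor d/32\rfloor$, so that $k\ge\max(16,d/64)$, and let
$$K=\frac{Td}{2100(q+M/b+d)}\le T.$$
We show that the learner fails if $K\ge2$ and $N\le K^{k/2}$.

In that case $\log N\le w/64$, so (2) holds. Also $Q\le2q+12M/b+36k\le12(q+M/b+d)$. Since $768e<2100$, this gives $e\alpha Q/k\le1/K$. Hence
$$\Delta\le K^{-k/2}+4\cdot2^{-\kappa/4}<0.01.$$

In the simulation, answer each non-filler request with its flag. These answers are the true labels unless some unflagged input lies in $A_s$. That event has probability at most $N/p<0.01$.

If a classifier $\hat h$ has error at most $\epsilon$ under $D_s$, then
$$U_s(\hat h)\ge\frac34,\qquad U(\hat h)\le\frac1{4(T-1)}+\frac1p\le\frac14.$$
By Proposition 1(b) and Markov's inequality, the simulated output has such a gap with probability at most $2\Delta$. So the learner's success probability, averaged over $s$, is below $0.03$.

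A successful learner therefore has $K<2$ or $N>K^{k/2}\ge K^{d/128}$. In either case $K\le2N^{128/d}$, which is the claim. ∎

**Corollary 1.** *Suppose a learner queries examples only on arrival, and retains only its transcript and the queried examples. If it succeeds on the family of Theorem 1 with $N\le2^{d/128}$, then $q\ge\theta d/16800-d/2$.*

*Proof.* Such a learner can be implemented with $M=qb$. ∎

This covers CAL, Query by Committee [FSST97] and the importance-weighted learner of [BHLZ10], as well as any change to their query rules that retains nothing further. On the same family, the algorithm of [Zha] uses only $\tilde O(d)$ labels.

The next proposition shows that either resource can replace the other, and that the order $1/d$ of the exponent in Theorem 1 is correct.

**Proposition 2.** *On the family of Theorem 1 there are successful learners with the following resources, where $C$ is an absolute constant.*

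*(a) $q=O(Td)$, $M=O(db)$ and $N=O(d/\epsilon)$.*

*(b) For each integer $m\in[3d,Td]$: $q=0$, $M=O(mb)$ and $N\le(CTd/m)^{3d}/\epsilon$.*

*Proof.* (a) Query every example in $\Omega$. Keep a positive example when its first component is linearly independent of those already kept. The first component of a positive example is uniform, so $s$ is determined after $O(d)$ positive examples in expectation. Markov's inequality gives the stated budgets.

(b) Store the examples from $\Omega$ in batches of $m$, one batch at a time. Output the first $h_{s'}$ that labels at least $3d$ members of a batch 1. The target qualifies in a given batch with probability at least
$$\rho:=\binom m{3d}T^{-3d}e^{-2d}\ge\Big(\frac m{3Td}\Big)^{3d}e^{-2d},$$
because $(1-1/T)^m\ge e^{-2d}$. Some other classifier qualifies with probability at most $p^d\binom m{3d}p^{-3d}\le\rho/100$.

Thus $\lceil3/\rho\rceil$ batches give the target with probability at least $0.9$. They take at most $d/(\rho\epsilon)$ stream examples in expectation. Stop at ten times this length. ∎

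### 4.4 Linear Classifiers

We now take $\mathcal H$ to be the class of all classifiers $x\mapsto I(\mathbf w\cdot x\ge0)$ on $\mathbb R^d$. Extra mass planted inside a halfspace would show up in the mean of the data. We conceal it with a linear code, a device familiar from planted constraint satisfaction problems [FPV15]. A few heavy *guard* points keep $\varphi$ small over the whole class.

**Theorem 2.** *For every $\lambda\in(0,1/2]$ there are $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\log^2(1/\epsilon)\le d\le\epsilon^{-1/2}$. There is a finite family of realizable problems for homogeneous linear classifiers in $\mathbb R^d$, each with $\varphi\le4d$, such that every one-pass learner that succeeds on the family satisfies*
$$q+M>\epsilon^{-(1-\lambda)}\qquad\text{or}\qquad N\ge d^{\,c\log(1/\epsilon)}.$$

*Proof.* Throughout, $\epsilon$ is sufficiently small in terms of $\lambda$. Set
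$$\ell=\lceil\log(256/\epsilon)\rceil,\qquad n=\lfloor(d-1)/\ell\rfloor\ge d^{1/3},\qquad w=\lceil(1-\lambda/3)\ell\rceil.$$
Let $\beta\in(0,1/2)$ have binary entropy $\lambda/6$. Choose $G\in\mathbb F_2^{w\times\ell}$ such that:

- (G1) every nontrivial combination of rows has Hamming weight at least $\beta\ell$;
- (G2) any 11 columns are linearly independent.

A uniformly random matrix violates these with probabilities at most $2^{1-\lambda\ell/6}$ and $(\ell+1)^{11}2^{-w}$ respectively, so $G$ exists. By (G1), it has rank $w$.

**The hidden sets.** Let $\Omega=\{0,1\}^{\ell\times n}$ and $S=\{1,\dots,n\}^\ell$. A secret $s$ selects one entry in each row of $z\in\Omega$. Write $z[s]=(z_{i,s(i)})_{i\le\ell}$, and let
$$A_s=\{z:Gz[s]=0\},\qquad Y_s=\{z:z[s]=0\}\subseteq A_s.$$
Then $p=2^w$. Put
$$\kappa=\frac{\beta\ell\log n}8,\qquad k=\Big\lfloor\frac{\beta\log n}{128}\Big\rfloor,\qquad u=2k.$$
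Then $k\ell\le\kappa/16$ and $u\le\sqrt n$, and $k\to\infty$ as $\epsilon\to0$.

We claim that the family is $(u,\kappa)$-generic. Among $u$ secrets, call a selection *shared* if another secret selects the same entry. Suppose some secret $s$ has fewer than $\beta\ell$ shared selections. By (G1), the columns of $G$ at its unshared selections span $\mathbb F_2^w$. Hence $Gz[s]$ is uniform given all entries selected by the other secrets, which is the required independence.

Otherwise at least $u\beta\ell$ selections are shared. Then at least $u\beta\ell/2$ of the $u\ell$ selections repeat the selection of an earlier secret. Each does so with conditional probability at most $u/n$. So this case has probability at most
$$2^{u\ell}(u/n)^{u\beta\ell/2}\le2^{u\ell}n^{-u\beta\ell/4}\le2^{-u\kappa}.$$

**The problems.** Let $d_0=\ell n+1\le d$. We work in $\mathbb R^{\ell\times n}\times\mathbb R$, padded with zeros. Identify $z\in\Omega$ with the point $(-z,1)$. With $e_{ij}$ denoting the matrix units, the guard points are
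$$(0,2),\qquad(e_{ij},1)\ \text{ for all }i,j,\qquad\Big(-\sum_je_{ij},\ nd_0\Big)\ \text{ for all }i.$$
There are at most $2d$ of them.

The target of problem $s$ has weight vector $(2nd_0\sum_ie_{i,s(i)},\,1)$. It labels the three types of guard 1, 1 and 0, regardless of $s$. On $\Omega$ it is the indicator of $Y_s$.

Let $D_s$ be the equal mixture of the uniform distribution on the guards, which is the filler, and $(1-\alpha)U+\alpha U_s$, where
$$\alpha=8\epsilon\,2^{\ell-w}\le23\,\epsilon^{1-\lambda/3}.$$
The planted part gives $Y_s$ mass exactly $4\epsilon$. The uniform part gives each $Y_{s'}$ mass at most $2^{-\ell-1}\le\epsilon/512$. In particular $D_s(Y_s)\le5\epsilon$.

**The abstention coefficient.** Radii $r\ge1/(4d)$ contribute at most $4d$ to $\varphi$. If $r<1/(4d)$, every classifier in $\mathrm B(h^*,r)$ is correct on all the guards. Its weight vector $(W,w_0)$ then satisfies
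$$w_0\ge0,\qquad W_{ij}\ge-w_0,\qquad\sum_jW_{ij}>nd_0w_0.$$
So each row $i$ has an entry $W_{i,s'(i)}>d_0w_0$. If $z_{i,s'(i)}=1$ for some $i$, then
$$\langle W,z\rangle>d_0w_0-(d_0-2)w_0\ge w_0,$$
and $z$ is labelled 0. Thus the positive region of the classifier in $\Omega$ lies inside some $Y_{s'}$.

We next bound the mass of $Y_{s'}\setminus Y_s$. Let $\mathcal I$ be the set of rows where $s'$ and $s$ differ. Under $U_s$, the vector $z[s]$ is uniform on $\ker G$, and the other entries are independent fair bits. Membership in $Y_{s'}\setminus Y_s$ requires that $z[s]$ be a nonzero kernel vector supported in $\mathcal I$, and that $|\mathcal I|$ other entries vanish.

If such a kernel vector exists, (G2) shows that the columns in $\mathcal I$ have rank at least 11. There are then at most $2^{|\mathcal I|-11}$ such vectors. Hence $U_s(Y_{s'}\setminus Y_s)\le2^{-11}2^{w-\ell}$, and
$$D_s(Y_{s'}\setminus Y_s)\le\frac\epsilon{512}+\frac\epsilon{512}=\frac\epsilon{256}.$$
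Consider the predictor that labels the guards correctly, abstains on $Y_s$, and says 0 elsewhere. It is feasible for every $r\in[\epsilon,1/(4d))$, and it abstains with probability at most $5\epsilon$. Therefore $\varphi\le4d$.

**The lower bound.** Suppose $q+M\le\epsilon^{-(1-\lambda)}$ and $N\le\epsilon^{-\lambda k/4}$. Then $\log N\le k\ell/8\le\kappa/128$, so (2) holds. Take $b=\ell n$. Since $n\le\epsilon^{-1/2}$,
$$Q\le2q+M+n\le3\epsilon^{-(1-\lambda)}.$$
It follows that $e\alpha Q/k\le\epsilon^{\lambda/2}$, and hence
$$\Delta\le\epsilon^{\lambda k/4}+4\cdot2^{-4k\ell}\le\epsilon^2.$$

In the simulation, answer every non-filler request with 0. The simulation is faithful unless it requests a non-filler example in $A_s$. Call this event $\mathcal E$.

Given $s$ and the inputs, the requested indices are determined and the flags are independent. An input in $A_s$ has flag 1 with conditional probability $\alpha p/(\alpha p+1-\alpha)$. This is at least $1/2$, because $\alpha p=8\epsilon2^\ell\ge1$. Hence $\mathbb P(\mathcal E)$ is at most twice the probability that the flag transcript contains a 1. Under the null law the latter probability is at most $q\alpha$. Proposition 1(a) therefore gives
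$$\mathbb P(\mathcal E)\le2(q\alpha+\Delta).$$

If $\hat h$ has error at most $\epsilon$ under $D_s$, then
$$U_s(\hat h)\ge\frac34\,2^{w-\ell}=\frac{6\epsilon}\alpha\ge6\epsilon,\qquad U(\hat h)\le\frac{2\epsilon}{1-\alpha}+2^{-\ell}\le5\epsilon.$$
By Proposition 1(b), the learner's success probability, averaged over $s$, is at most
$$2(q\alpha+\Delta)+\Delta/\epsilon\le46\epsilon^{2\lambda/3}+2\epsilon^2+\epsilon<\frac12.$$
Finally, $k=\Omega_\lambda(\log d)$, so $\epsilon^{-\lambda k/4}\ge d^{\,c\log(1/\epsilon)}$ for a suitable $c>0$. ∎

### 4.5 A Stream-Based Algorithm for General Classes

We now show that, up to logarithmic factors, no class forces a learner to store more than $\theta d$ examples. The algorithm keeps the epochs of [Zha], but builds its query region greedily from sets on which two classifiers disagree. Query rules assembled from such sets also appear in [HAH+15, Han25].

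We use the following consequence of the relative VC bound of [LLS01], under the usual measurability assumptions.

**Fact 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be a class of sets of VC dimension at most $d$, let $\Pi$ be a distribution, and let $g\in(0,1]$. If $\hat\Pi$ is the empirical distribution of at least $C(d/g)\ln(2/g)$ independent draws, then with probability at least $0.9$ every $G\in\mathcal G$ satisfies $|\hat\Pi(G)-\Pi(G)|\le\max(\Pi(G),g)/8$.*

In this subsection $d\ge1$ and $\epsilon,\delta\le1/2$, and $\theta,\varphi\in[1,1/\epsilon]$ denote known upper bounds on the two coefficients. For sufficiently large absolute constants $C_0$ and $C_1$, set
$$\Lambda=C_0d\ln\frac2\epsilon,\qquad n_{\rm search}=\Big\lceil\log\frac1\epsilon\Big\rceil(128\varphi+1),\qquad n_{\rm trial}=\Big\lceil2K^{40\Lambda}\ln\frac{3n_{\rm search}}\delta\Big\rceil.$$

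**Algorithm 1** Confidence-Based Active Learning with a Small Buffer

*Inputs:* $\epsilon,\delta,\theta,\varphi$ and a parameter $K\ge1$. The set $V$ always consists of the classifiers consistent with the labels received so far.

For $r=1,\frac12,\frac14,\dots$, while $r>\epsilon$:

1. Pick $h_0\in V$. Set $R=\emptyset$ and $K_r=\max(1,\min(K,1/(2r)))$. For the current $R$, write $G_h=\{h\ne h_0\}\setminus R$.
2. Perform at most $\lfloor128\varphi\rfloor+1$ searches, stopping at the first that accepts nothing. A search runs up to $n_{\rm trial}$ trials and ends at its first acceptance. Each trial has two parts.
   - *Propose.* Read $\lceil\Lambda/(K_rr)\rceil$ examples and store those in $\mathrm{DIS}(V)$. Abandon the trial if there are more than $20\Lambda(\theta/K+4)$ of them. Otherwise propose an $h\in V$ for which $G_h$ contains the most stored examples. Empty the buffer.
   - *Test.* Use a counter to measure the frequency of $G_h$ among $\lceil(C_1/r)\ln(3n_{\rm search}n_{\rm trial}/\delta)\rceil$ fresh examples. If it is at least $r/32$, accept and set $R\leftarrow R\cup G_h$.
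3. Read $n_r=\lceil C_1(\Lambda+\ln(1/\delta))/r\rceil$ fresh examples. Query those in $R$, up to a limit of $512\varphi rn_r$ queries.

Return any classifier in $V$.

A buffer that is $K$ times too small cannot reveal a heavy set in a typical batch. It can do so in a rare batch where that set is overrepresented.

**Lemma 5.** *Suppose $V\subseteq\mathrm B(h^*,r)$ and some $h'\in V$ has $D(G_{h'})\ge r/8$. Then, with probability at least $0.7K^{-40\Lambda}$, a trial proposes an $h$ with $D(G_h)\ge r/16$.*

*Proof.* We have $D(G_{h'})\le\min(1,2r)$, so $K_rD(G_{h'})\le1$. Let $D'$ be the distribution whose density with respect to $D$ is $K_r$ on $G_{h'}$ and a constant, at most 1, elsewhere. Suppose first that the batch is drawn from $D'$. Its size is at most $2\Lambda/(K_rr)$.

The sets $G_h$ form a class of VC dimension at most $d$, and they lie in $\mathrm{DIS}(V)$. Apply Fact 1 with $g=K_rr/8\le D'(G_{h'})$. With probability at least $0.9$, every empirical maximizer $G_h$ has empirical mass at least $7g/8$, and hence $D'(G_h)\ge3g/4$. Since the density is at most $K_r$, this gives $D(G_h)\ge3r/32\ge r/16$.

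The expected number of batch examples in $G_{h'}$ is at most $4\Lambda$. The expected number in $\mathrm{DIS}(V)$ is at most $2\Lambda(\theta/K+4)$. When $K_r=K$, this follows from $D(\mathrm{DIS}(V))\le\theta r$. Otherwise $K_r\ge1/(2r)$, and the whole batch has size at most $4\Lambda$.

By Markov's inequality, each of these two counts is at most ten times its bound with probability at least $0.9$. So, with probability at least $0.7$ under $D'$, the trial is not abandoned, its proposal is good, and at most $40\Lambda$ examples lie in $G_{h'}$. On this event, the likelihood ratio of the batch under $D'$ to that under $D$ is at most $K^{40\Lambda}$. ∎

**Lemma 6.** *Suppose $V\subseteq\mathrm B(h^*,r)$ and every set accepted in the epoch has mass at least $r/64$. Then at most $128\varphi$ sets are accepted, and $D(R)\le256\varphi r$.*

*Proof.* Take any predictor that is feasible for $\Phi(\mathrm B(h^*,r),r/256)$, and let $\gamma(x)$ be its abstention probability at $x$. On $\{h\ne h_0\}$, any prediction disagrees with $h$ or with $h_0$. Hence, for $h\in V$,
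$$\mathbb E[(1-\gamma)I(h\ne h_0)]\le r/128.$$
Each accepted set $G$ therefore has $\mathbb E[\gamma I(x\in G)]\ge r/128$. The accepted sets are disjoint, so $i$ acceptances force $\mathbb E\gamma\ge ir/128$. Taking the infimum over predictors gives $i\le128\varphi$. Each accepted set has mass at most $2r$, which gives the bound on $D(R)$. ∎

**Theorem 3.** *Suppose Algorithm 1 is run on a realizable problem of VC dimension $d$ whose coefficients are at most $\theta$ and $\varphi$. With probability at least $1-\delta$, its output has error at most $\epsilon$. It queries examples only on arrival, and it uses the following resources.*

*(1) The number of labels is $O\big(\varphi\ln\frac1\epsilon\,(d\ln\frac1\epsilon+\ln\frac1\delta)\big)$.*

*(2) Besides the labelled examples, it stores $O\big((\theta/K+1)\,d\ln\frac1\epsilon\big)$ unlabelled examples, $O(\varphi)$ classifiers and $O(1)$ counters.*

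*(3) The stream has length at most $K^{O(d\ln(1/\epsilon))}\cdot\tilde O(\varphi d/\epsilon)$.*

*Proof.* The resource bounds follow from the limits in the algorithm, since $R$ is represented by $h_0$ and the accepted classifiers.

For correctness, we maintain the invariant that $V\subseteq\mathrm B(h^*,r)$ at the start of epoch $r$. It holds for $r=1$. We bound the probability of a first failure of each of three kinds.

First, a test may accept a set of mass below $r/64$ or reject one of mass at least $r/16$. By Chernoff bounds and a union bound over at most $n_{\rm search}n_{\rm trial}$ tests, this has probability at most $\delta/3$.

Second, a search may exhaust its trials without a good proposal, although some $G_{h'}$ has mass at least $r/8$. By Lemma 5 and the choice of $n_{\rm trial}$, this has total probability at most $\delta/3$.

If neither failure occurs, Lemma 6 shows that step 2 ends with a search that accepts nothing. At that point $D(R)\le256\varphi r$, and $D(G_h)<r/8$ for every $h\in V$. Since
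$$\{h\ne h^*\}\setminus R\subseteq G_h\cup G_{h^*},$$
every $h\in V$ has error less than $r/4$ outside $R$.

Third, step 3 may reach its query limit, or its sample may miss some set $\{h\ne h^*\}\cap R$ of mass greater than $r/4$. The first event is bounded by a Chernoff bound. For the second, split the sample into blocks and apply Fact 1 with $g=r/4$ to each block, or use the standard $\epsilon$-net bound [BEHW89]: $O((d\ln(2/g)+\ln(1/\delta'))/g)$ draws meet every set of mass at least $g$ in a class of VC dimension $d$, with probability at least $1-\delta'$. We use the latter, with $\delta'=\delta/(6\lceil\log(1/\epsilon)\rceil)$, for which $n_r$ is large enough. The third kind of failure then has total probability at most $\delta/3$.

In the absence of failures, every classifier that survives step 3 has error at most $r/2$. This preserves the invariant. In the last epoch $r/2\le\epsilon$. ∎

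Take $K=1$ on the family of Theorem 1. Algorithm 1 then uses $\tilde O(d)$ labels, stores $\tilde O(\theta d)$ examples, and reads $\tilde O(d/\epsilon)$ examples. When $d$ is at least a large constant times $\log(1/\epsilon)$, this stream is shorter than $2^{d/128}$. Theorem 1 then shows that the sum of labels and stored examples is optimal up to logarithmic factors. For linear classifiers we obtain an exponential gap.

**Corollary 2.** *Fix $\lambda\in(0,1/2]$ and $A\ge2$. Let $\epsilon$ be sufficiently small and $d=\lceil\log^2(1/\epsilon)\rceil$. On the family of Theorem 2:*

*(1) some stream-based learner succeeds with $\mathrm{polylog}(1/\epsilon)$ labels, $\tilde O(1/\epsilon)$ bits of memory and $\tilde O(1/\epsilon)$ unlabelled examples;*

*(2) every successful one-pass learner with $N\le\epsilon^{-A}$ and $M\le\frac12\epsilon^{-(1-\lambda)}$ needs at least $\frac12\epsilon^{-(1-\lambda)}$ labels.*

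*Proof.* For (1), apply Theorem 3 with $K=1$, $\varphi=4d$ and $\theta=1/\epsilon$. The distributions share a support of at most $2^d$ points. So an example takes $d$ bits, and by Sauer's lemma a classifier restricted to this support takes $O(d^2)$ bits.

Part (2) follows from Theorem 2, because $d^{\,c\log(1/\epsilon)}>\epsilon^{-A}$ for small $\epsilon$. ∎

## 5 Conclusion and Open Questions

Confidence-rated prediction can remove the disagreement coefficient from the number of labels. In the worst case, on streams of subexponential length, no one-pass method removes it from the sum of labels and stored examples. Since the hard problems are realizable, the lower bounds also apply to agnostic learners.

In our families the marginal distribution determines the target, so the bounds depend on the marginal being unknown. They also say nothing about running time. Three questions remain.

- The upper bound for CAL has a further factor of $\ln(1/\epsilon)$, which comes from its successive scales. Can a learner with little memory be forced to pay $\theta d\ln(1/\epsilon)$ labels when $\varphi=O(1)$?
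- Can the factor $\ln(1/\epsilon)$ be removed from the exponent in Theorem 3 for every class, as Proposition 2 does for one family?
- For linear classifiers with $\varphi\le\mathrm{poly}(d)$, does a quasi-polynomial stream always allow both labels and memory to be polynomial in $d$ and $\log(1/\epsilon)$?
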